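\documentclass[11pt,twocolumn]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\verts}{vert}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{Note on the Vertices of the Mixed-Integer Hull of a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hildebrand, Oertel and Weismantel: for a finite set $V\subseteq\Q^{n+d}$ and a fixed number $n$ of integer variables, the vertices of the mixed-integer hull of $\conv(V)$ can be listed in polynomial time. We exhibit a family of small mixed-integer linear programs such that one optimal solution of each suffices to produce every vertex. Counting these programs gives the known bound on the number of vertices, with a smaller constant. No result on integer hulls is used.
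\end{abstract}

\keywords{Mixed-integer hull, vertex enumeration, concave minimization}

\section{Introduction}

Let $P\subseteq\R^n\times\R^d$ be a rational polytope, where $n\geq1$. We wish to list the vertices of its mixed-integer hull $P_{MI}=\conv(P\cap(\Z^n\times\R^d))$. Suppose that $P=\conv(V)$ for a finite set $V$ of rational points, each of encoding size at most $\nu$. In 2014, Hildebrand, Oertel and Weismantel~\cite[Theorem~8]{HOW} showed that for fixed $n$ the task takes time polynomial in $d$, $\nu$ and $|V|$, and that the number of vertices is at most
\begin{equation}
\label{eq:old}
\tfrac43\,48^n n^{3n-2}(4n^2\nu)^{n-1}|V|^{n+1}.
\end{equation}
Their proof, the only one we know of, locates the vertices on low-dimensional faces of $P$, projects to $\R^n$, triangulates, converts the simplices to inequality form, and lifts the vertices of their integer hulls back to $P$. For these integer hulls it invokes the vertex bound of Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} and the enumeration algorithm of Hartmann~\cite{Hartmann}.

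We give a direct proof that needs neither these constructions nor these two results. Our bound follows from a determinant estimate and a reflection. Our algorithm calls only linear programming and Lenstra's algorithm~\cite{Lenstra}. Any proof has to use or reprove a result of the latter kind, since for $d=0$ the theorem decides whether a polytope of fixed dimension contains an integer point.

The ingredients have a long history in the pure integer case. Reflecting a feasible point through a vertex, and grouping coordinates by powers of two, go back to Shevchenko~\cite{Shevchenko} and to Hayes and Larman~\cite{HL}. Shevchenko's count already leaves one coordinate ungrouped. Our use of the fact that one coordinate must be large parallels Morgan~\cite{Morgan} and~\cite{CHKM}. These arguments are surveyed in~\cite{Zolotykh}. Solving integer programs in each group to enumerate candidate vertices appears in Berndt, Jansen and Klein~\cite[Section~3.3]{BJK} and, for the cells of an arrangement defined by slacks, in Ari and Hildebrand~\cite[Section~7]{AH}. That $n+1$ points of $V$ suffice to represent a vertex of $P_{MI}$ was observed in~\cite{HOW}. What we add is to run the reflection argument directly on convex multipliers, where $d$ plays no role, and to control the ungrouped multiplier by an objective function. One argument then gives both the bound and the algorithm.

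In Section~\ref{sec:multipliers}, we show that a vertex of $P_{MI}$ needs only few nonzero multipliers, none of them very small.

In Section~\ref{sec:main}, we round these multipliers to prove the theorem, with~\eqref{eq:old} replaced by the smaller number $n((n+1)\nu)^{n-1}|V|^{n+1}$. We also recover the following consequence~\cite[Theorem~1]{HOW}.

\begin{theorem}[Concave minimization]
\label{thm:concave}
Fix $n$, and let $P=\conv(V)$ be as above. A concave function $f\colon\R^{n+d}\to\R$ can be minimized over $P\cap(\Z^n\times\R^d)$ in time polynomial in $d$, $\nu$, $|V|$ and the time needed to evaluate $f$.
\end{theorem}

In Section~\ref{sec:inequalities}, we observe that the result for inequality descriptions~\cite[Theorem~5]{HOW}, originally proved by a separate scaling argument, is a corollary as well.

\paragraph{Notation:}
We write $M=P\cap(\Z^n\times\R^d)$, and $\proj_x(z)$ for the first $n$ coordinates of $z$. The set $M$ is the union of finitely many fibers $P_{\hat x}=\{z\in P:\proj_x(z)=\hat x\}$ with $\hat x\in\Z^n$. Thus $P_{MI}$ is a polytope whose vertices lie in $M$. Encoding sizes are as in~\cite{Schrijver}: a reduced fraction $p/q$ with $q\geq1$ has size $1+\lceil\log_2(|p|+1)\rceil+\lceil\log_2(q+1)\rceil$, and the size of a vector is its number of entries plus the sum of their sizes.

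\section{Reduction to few multipliers}
\label{sec:multipliers}

We start from the usual estimate for basic feasible solutions. Set $L=(n+1)\nu-1$.

\begin{lemma}[Multipliers of a vertex]
\label{lem:multipliers}
Every vertex $z$ of $P_{MI}$ is a convex combination $\sum_{i=0}^n\lambda_iv^i$ of points $v^0,\dots,v^n\in V$, not necessarily distinct, in which every nonzero $\lambda_i$ is at least $2^{-L}$.
\end{lemma}

\begin{proof}
Let $\hat x=\proj_x(z)\in\Z^n$ and $a_v=(1,\proj_x(v))\in\Q^{n+1}$ for $v\in V$. Since $z\in P_{\hat x}\subseteq P_{MI}$, the point $z$ is a vertex of $P_{\hat x}$. This fiber is the image of the polytope
\[
\Big\{\lambda\in\R^V_{\geq0}:\sum_{v\in V}\lambda_va_v=(1,\hat x)\Big\}
\]
under $\lambda\mapsto\sum_v\lambda_vv$, so $z$ is the image of a vertex $\lambda$. The columns $a_v$ with $\lambda_v>0$ are then linearly independent. In particular, there are at most $n+1$ of them.

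If $\proj_x(v)=(p_1/q_1,\dots,p_n/q_n)$ in reduced form, put $s_v=q_1\cdots q_n$. Then $s_va_v$ is integral and
\[
\|s_va_v\|_1\leq\prod_{j=1}^n(q_j+|p_j|)\leq2^{\nu-1}.
\]
Take the columns $s_va_v$ with $\lambda_v>0$, and select rows to obtain a nonsingular square matrix $B$. The positive numbers $\lambda_v/s_v$ solve a system with matrix $B$ and an integral right-hand side. By Cramer's rule, each is at least $1/|\det B|$, and hence so is $\lambda_v$. Hadamard's inequality gives $|\det B|\leq2^{(n+1)(\nu-1)}\leq2^L$. If there are fewer than $n+1$ terms, add terms with multiplier zero.
\end{proof}

\section{Mixed-integer hull from rounded multipliers}
\label{sec:main}

For $k\geq1$, let $D_k=\{1,\frac12,\dots,2^{1-k}\}$. Rounding any $t\in[2^{-k},1]$ up to the nearest $u\in D_k$ gives $t\leq u\leq2t$. For each choice of
\begin{gather*}
v^0,\dots,v^n\in V,\qquad u_0\in D_n,\\
u_1,\dots,u_{n-1}\in D_L\cup\{0\},
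\end{gather*}
consider the following program in $x\in\Z^n$ and $\mu=(\mu_0,\dots,\mu_n)\in\R^{n+1}$:
\begin{equation}
\label{eq:program}
\begin{aligned}
\min\ \ &\mu_n\\
\text{s.t.}\ \ &\textstyle\sum_{i=0}^n\mu_i\proj_x(v^i)=x,\\
&\textstyle\sum_{i=0}^n\mu_i=1,\quad\mu\geq0,\\
&\mu_i\leq u_i\quad(0\leq i<n).
\end{aligned}
\end{equation}
We say that a feasible solution \emph{yields} the point $\sum_i\mu_iv^i$, which belongs to $M$. The feasible region is compact, so the minimum is attained whenever the region is nonempty. The number of choices is
\[
N=n\big((n+1)\nu\big)^{n-1}|V|^{n+1}.
\]
As $n\leq n^{3n-2}$ and $n+1\leq4n^2$, this is less than~\eqref{eq:old}.

To solve these programs we use Lenstra's theorem~\cite[Section~5]{Lenstra}, see also~\cite[Section~18.4]{Schrijver}: for fixed $n$, given a rational mixed-integer linear program with $n$ integer variables, one can in polynomial time find an optimal solution or decide that there is none.

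\begin{theorem}[Vertices of the mixed-integer hull]
\label{thm:main}
Let $V\subseteq\Q^{n+d}$ be a finite set of points of encoding size at most $\nu$, and let $P=\conv(V)$. Then $P_{MI}$ has at most $N$ vertices. For fixed $n$, they can be listed in time polynomial in $d$, $\nu$ and $|V|$.
\end{theorem}

\begin{proof}
Pick any one optimal solution of each feasible program~\eqref{eq:program}, and let $W\subseteq M$ be the set of points that these solutions yield. Then $|W|\leq N$. We claim that $W$ contains every vertex $z$ of $P_{MI}$.

Write $z=\sum_{i=0}^n\lambda_iv^i$ as in Lemma~\ref{lem:multipliers}, with the largest multiplier first, so that $\lambda_0\geq1/(n+1)\geq2^{-n}$. Round $\lambda_0$ up to $u_0\in D_n$, and for $0<i<n$ round $\lambda_i$ up to $u_i\in D_L\cup\{0\}$, leaving zeros unchanged. Then
\[
\lambda_i\leq u_i\leq2\lambda_i\qquad(0\leq i<n).
\]
Thus $\lambda$, together with $x=\proj_x(z)$, is feasible for the corresponding program. Let $\mu$ be the optimal solution that we picked for it, and let $w\in W$ be the point it yields. The constraints give $\mu_i\leq2\lambda_i$ for $i<n$, and optimality gives $\mu_n\leq\lambda_n$. Therefore
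\[
2z-w=\sum_{i=0}^n(2\lambda_i-\mu_i)v^i
\]
is a convex combination of points of $V$. Its first $n$ coordinates are integers, so it lies in $M$. The vertex $z$ is now the midpoint of the points $w$ and $2z-w$ of $P_{MI}$, which forces $z=w$. This proves the claim and the bound.

For fixed $n$, there are polynomially many programs, each of encoding size $O(\nu)$. Hence Lenstra's theorem lets us compute $W$ in polynomial time. By the claim, $\conv(W)=P_{MI}$. The vertices are thus the points $w\in W$ with $w\notin\conv(W\setminus\{w\})$, and this condition is tested by one linear program of polynomial size for each $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
List the vertices of $P_{MI}$. If there are none, then $M$ is empty. Otherwise, return a vertex at which $f$ is smallest. It lies in $M$, and it is optimal because $f$ is concave and every point of $M$ is a convex combination of vertices.
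\end{proof}

\begin{remark}
For $n=1$ we have $N=|V|^2$, which is almost attained. The set $V=\{(2i+\frac12,e_i):1\leq i\leq d\}$, where $e_i$ is the $i$th unit vector, spans a simplex. Each edge contains at least two points of $M$, all in its relative interior. The first and the last of them are vertices of $P_{MI}$, which gives $|V|^2-|V|$ vertices.
\end{remark}

\section{Mixed-integer hull from an inequality system}
\label{sec:inequalities}

When $d$ is fixed as well, we can pass from inequalities to vertices and apply Theorem~\ref{thm:main}. This recovers~\cite[Theorem~5]{HOW}, including its bound.

\begin{corollary}[Inequality input]
Fix $k=n+d$. Let $P\subseteq\R^k$ be a polytope given by $m$ inequalities with integer data, each of encoding size at most $\phi$. Then vertex and inequality descriptions of $P_{MI}$ can be found in polynomial time, and
\[
|\verts(P_{MI})|\leq2m^k(6k^2\varphi)^{k-1},
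\]
where $\varphi=\phi+n\phi(m+n)^k$.
\end{corollary}

\begin{proof}
We may assume that $P\neq\emptyset$, so that $n\leq k<m$. Compute $V=\verts(P)$ by trying all sets of $k$ inequalities. By~\cite[Theorem~10.2]{Schrijver}, each point of $V$ has size at most $\nu=4k^2\phi$. Theorem~\ref{thm:main} lists $\verts(P_{MI})$, and in fixed dimension this list can be converted to inequalities in polynomial time.

The bound is clear for $k=1$, so let $k\geq2$. Making $k-1$ linearly independent inequalities tight defines a line, which contains at most two vertices of $P$. Every vertex arises from at least $k$ such choices. Hence $|V|\leq\frac2k\binom{m}{k-1}\leq m^{k-1}$. Also $((n+1)\nu)^{n-1}\leq(6nk^2\phi)^{n-1}$, since $4(n+1)\leq6n$ unless $n=1$. Using $n\leq k<m$, we get
\begin{align*}
N&\leq m\,(6nk^2\phi)^{k-1}m^{(k-1)(k+1)}\\
&=m^k(6k^2\,n\phi m^k)^{k-1},
\end{align*}
and $n\phi m^k\leq\varphi$.
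\end{proof}

\end{document}
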